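# A Direct Convergence Proof for Split Gibbs Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence guarantee for SGDD, the split Gibbs posterior sampler with a discrete diffusion prior of Chu, Wu, Chen, Song and Yue. Their proof uses a large-deviation Lagrangian, a scaling estimate for its Hamiltonian, and the resulting FIR inequality. We show that none of these is needed. Differentiating the KL divergence and bounding the remainder term by term proves the full theorem, with explicit constants that are no larger than the original ones. A two-state example shows that our score error term is asymptotically attained.

## 1 Introduction

We consider sampling from a posterior on a finite set when the prior is given by a discrete diffusion model. SGDD [3] does this by alternating a likelihood step with a partial run of the reverse diffusion. The main theorem of [3] compares the sampler with an exact stationary process. After $K$ iterations, their time-averaged relative Fisher information is at most $O(1/K)$ plus a score error and a discretization error.

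The only earlier proof we know is the one in [3]. It writes the derivative of the KL divergence as minus the Fisher information plus a remainder, and then treats the remainder in three stages. Legendre duality splits it into a Lagrangian and a Hamiltonian. A scaling lemma quoted from Hilder's thesis [4] absorbs the Hamiltonian into the Fisher information. A further optimization bounds the Lagrangian by the score error. The scaling lemma requires a bound $B$ on the log ratio of the two laws, and costs a factor $1/c(B)$.

In this paper, we replace all three stages by one estimate. The remainder is a sum of rate errors, each multiplied by a difference of two log ratios, and each such difference is at most $2B$ in absolute value. This estimate loses nothing against [3], because the constant in the scaling lemma necessarily satisfies $B<2/c(B)$. The resulting proof uses only the product rule, the triangle inequality and Jensen's inequality.

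Two complements are not needed for the main proof. We test the bound on an exactly solvable example, and we show that the hypothesis involving $B$ can be dropped when the errors are small.

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Let $\mathcal X$ be a finite set, for instance all token sequences of a given length. Generators act on column vectors, and $q(x,y)=Q^{[y,x]}\ge0$ denotes the rate of the jump from $x$ to $y\ne x$. Since the columns of $Q$ sum to zero, every distribution $\nu$ and function $g$ satisfy

$$
\sum_x g(x)\,(Q\nu)(x)=\sum_{x\ne y}\nu(x)\,q(x,y)\,\big(g(y)-g(x)\big). \tag{1}
$$

Sums over $x\neq y$ run over ordered pairs.

A discrete diffusion model [2, 8] corrupts the prior $p_0$ by a chain with rates $q^{\mathsf{fw}}$ and marginals $p_\tau$. Its time reversal jumps from $x$ to $y$ at rate $q^{\mathsf{fw}}(y,x)\,s(x;\tau)_y$, where $s(x;\tau)_y=p_\tau(y)/p_\tau(x)$ is the **concrete score**. A sampler replaces $s$ by an estimate $s_\theta$.

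### 2.2 Entropy Methods for Sampling

Three lines of work are closest to ours.

**Averaged Fisher information bounds** were developed for Langevin Monte Carlo by Balasubramanian et al. [1]. Wu et al. [9] applied them to split Gibbs sampling with continuous diffusion priors, and [3] treated the discrete case. We keep the outer argument of [3, 9], in which the KL divergence telescopes over the prior steps and does not increase in the likelihood steps.

**FIR inequalities** relate free energy, Fisher information and a large-deviation rate functional. Their versions for jump processes are due to Hilder [4] and Hilder, Peletier, Sharma and Tse [5]. They apply to general curves of finite rate. That generality is unnecessary here, since the two generators can be compared entry by entry.

**Direct differentiation of relative entropy** is the method of Yau [10]. Our Lemma 1 is the standard finite-state identity of this type, and it also appears in [3] as the first step towards the FIR inequality. Direct entropy comparisons between chains are used for coarse-graining in [4, Chapter 8] and [6]. Liang et al. [7] use them to bound the terminal KL error of discrete diffusion samplers. Our contribution is the observation that this identity already yields the SGDD theorem, including its constants.

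## 3 Method

### 3.1 Likelihood and Prior Steps

Fix a noise level $\eta>0$, and let $t^*>0$ be the diffusion time at which it is reached. Given a likelihood $\ell$, SGDD is designed to sample the joint law proportional to $p_0(x)\,p_{t^*|0}(z|x)\,\ell(z)$, with marginals $\pi^X$ and $\pi^Z$. The likelihood step updates $z$ given $x$. The prior step updates $x$ by running the reverse diffusion from $z$ for time $t^*$.

As in [3], we compare two families of laws that undergo the same likelihood steps. In the prior steps, the stationary process $\pi_t$ follows the exact reverse generator $Q_t$. The sampler $\mu_t$ follows the generator $\tilde Q_t$ obtained by freezing the learned score on each of $H$ equal subintervals. This is the $H$-step Euler method as defined in [3, Appendix A.2].

### 3.2 Convergence of SGDD

For positive distributions $\pi,\mu$, put $f=\pi/\mu$ and $\rho(x,y)=f(y)/f(x)$. The *KL divergence* and the *relative Fisher information* are

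$$
\mathsf{KL}(\pi\|\mu)=\sum_x\pi(x)\log f(x),\qquad
\mathsf{FI}_Q(\pi\|\mu)=\sum_{x\ne y}\pi(x)\,q(x,y)\,\big(\rho-1-\log\rho\big)(x,y). \tag{2}
$$

The second formula is the definition in [3], rewritten using $\mu f=\pi$. Let $I_k=[k(t^*+1)+1,\,(k+1)(t^*+1)]$ be the time interval of the $k$-th prior step, and set

$$
\overline{\mathsf{FI}}=\frac1{Kt^*}\sum_{k=0}^{K-1}\int_{I_k}\mathsf{FI}_{\tilde Q_t}(\pi_t\|\mu_t)\,\mathrm dt .
$$

The hypotheses are those of [3] and are listed in Appendix A. They bound the relative score error by $\epsilon\le1$, the relative speed of the score by $L$, the log ratio of the two laws by $B$, and the norm of $Q_t$ by $M$.

**Theorem 1.** *Under Assumptions (i), (ii), (iv) and (v), for all integers $K,H\ge1$,*

$$
\overline{\mathsf{FI}}\le
\underbrace{\frac{\mathsf{KL}(\pi_0\|\mu_0)}{Kt^*}}_{\text{initialization}}
+\underbrace{BM\epsilon}_{\text{learned score}}
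+\underbrace{\frac{BMLt^*}{H}}_{\text{step size}}. \tag{3}
$$

*The constant $c=c(B)$ of [3] satisfies $B<2/c$. In particular, the conclusion of [3, Theorem 1] holds:*

$$
\overline{\mathsf{FI}}\le\frac{2\,\mathsf{KL}(\pi_0\|\mu_0)}{Kt^*}+\frac{4M\epsilon}{c}+\frac{2MLt^*}{cH}. \tag{4}
$$

The complete proof is in Appendices A.1 and A.2. It needs neither irreducibility nor a small step size.

## 4 Controlled Study on Two States

**Setup.** Take $\mathcal X=\{0,1\}$, a uniform prior, a constant likelihood and $q^{\mathsf{fw}}\equiv\frac12$. Then $s\equiv1$, the law $\pi_t$ is uniform, $M=1$ and $L=0$. For $0<\epsilon<1$, let the learned score be $1-\epsilon$ on the jump $0\to1$ and $1+\epsilon$ on the jump $1\to0$. Start from $\mu_0=\pi_0$ and use exact likelihood steps.

**Results.** Write $\mu_t=\frac12(1+m_t,\,1-m_t)$. A likelihood step multiplies $m_t$ by a number in $[0,1]$, and a prior step solves $\dot m_t=\epsilon-m_t$. Hence $0\le m_t\le\epsilon$, and we may take $B=\log\frac1{1-\epsilon}$. Within each prior step, $m_t$ approaches $\epsilon$ exponentially fast. Evaluating (2) at $m=\epsilon$ gives

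$$
\lim_{t^*\to\infty}\overline{\mathsf{FI}}=\frac\epsilon2\log\frac{1+\epsilon}{1-\epsilon},
$$

while the right side of (3) equals $\epsilon\log\frac1{1-\epsilon}$.

The ratio of these quantities exceeds $\frac12$ and tends to $1$ as $\epsilon\to0$. So the coefficient $1$ of $BM\epsilon$ cannot be lowered. The limit also diverges as $\epsilon\to1$, so no absolute constant can replace $B$ over the whole range $\epsilon<1$.

## 5 Conclusion

The SGDD guarantee follows from the derivative of the KL divergence and a termwise bound on its remainder. Using the ratio bound at that point removes the Lagrangian, the Hamiltonian scaling lemma and the FIR inequality from the argument, and makes every constant explicit.

## References

[1] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

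[2] A. Campbell, J. Benton, V. De Bortoli, T. Rainforth, G. Deligiannidis, A. Doucet. A continuous time framework for discrete denoising models. NeurIPS, 2022.

[3] W. Chu, Z. Wu, Y. Chen, Y. Song, Y. Yue. Split Gibbs discrete diffusion posterior sampling. NeurIPS, 2025. arXiv:2503.01161.

[4] B. Hilder. An FIR inequality for Markov jump processes on discrete state spaces. Master's thesis, 2017. Cited as described in [3, 5].

[5] B. Hilder, M. A. Peletier, U. Sharma, O. Tse. An inequality connecting entropy distance, Fisher information and large deviations. *Stochastic Processes and their Applications*, 2020. arXiv:1812.04358.

[6] B. Hilder, U. Sharma. Quantitative coarse-graining of Markov chains. arXiv:2201.10256.

[7] Y. Liang, Y. Liang, L. Lai, N. Shroff. Discrete diffusion models: novel analysis and new sampler guarantees. NeurIPS, 2025. arXiv:2509.16756.

[8] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.

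[9] Z. Wu, Y. Sun, Y. Chen, B. Zhang, Y. Yue, K. L. Bouman. Principled probabilistic imaging using diffusion models as plug-and-play priors. NeurIPS, 2024. arXiv:2405.18782.

[10] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics*, 22, 1991.

## Appendix A: Theory

**Time interpolation.** Put $a_k=k(t^*+1)$, so that $I_k=[a_k+1,a_{k+1}]$.

- Between times $a_k$ and $a_k+1$, the same Markov kernel, for example a Metropolis–Hastings run, is applied to both laws.
- The interval $I_k$ is divided into $H$ cells of length $t^*/H$. For $t\in I_k$, let $\tau=a_{k+1}-t$ be the diffusion time, and let $r$ be the time elapsed in the current cell. Then $\partial_t\pi_t=Q_t\pi_t$ and $\partial_t\mu_t=\tilde Q_t\mu_t$, with rates

$$
q_t(x,y)=q^{\mathsf{fw}}(y,x)\,s(x;\tau)_y,\qquad
\tilde q_t(x,y)=q^{\mathsf{fw}}(y,x)\,s_\theta(x;\tau+r)_y .
$$

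**Assumptions.** We keep the numbering of [3] and omit their Assumption (iii), strong irreducibility. Inequalities between scores are entrywise.

- (i) $|s_\theta(\cdot;\tau)-s(\cdot;\tau)|\le\epsilon\,s(\cdot;\tau)$, with $\epsilon\le1$.
- (ii) $|s(\cdot;\tau+r)-s(\cdot;\tau)|\le Lr\,s(\cdot;\tau)$ for $0\le\tau\le\tau+r\le t^*$.
- (iv) The log ratio is defined on all of $\mathcal X$, and $|\log(\pi_t/\mu_t)|\le B$.
- (v) $\|\,|Q_t|\,\|_1\le M$. Counting the diagonal entry in each column, this says $\sum_{y:\,y\ne x}q_t(x,y)\le M/2$ for every $x$.

### A.1 Lemmas

Both lemmas are standard, and we prove them in full.

**Lemma 1 (entropy identity).** *Let positive distributions satisfy $\partial_t\pi=Q\pi$ and $\partial_t\mu=\tilde Q\mu$, and define $f,\rho$ as in (2). Then*

$$
\partial_t\mathsf{KL}(\pi\|\mu)+\mathsf{FI}_{\tilde Q}(\pi\|\mu)
=\sum_{x\ne y}\pi(x)\,\big(q(x,y)-\tilde q(x,y)\big)\log\rho(x,y). \tag{5}
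$$

*Proof.* Differentiate, using $\sum_x\partial_t\pi(x)=0$. Then apply (1) and the relation $\mu(x)(f(y)-f(x))=\pi(x)(\rho(x,y)-1)$:

$$
\partial_t\mathsf{KL}(\pi\|\mu)
=\sum_x\big[(Q\pi)\log f-(\tilde Q\mu)f\big](x)
=\sum_{x\ne y}\pi(x)\big[q\log\rho-\tilde q\,(\rho-1)\big](x,y).
$$

Adding $\mathsf{FI}_{\tilde Q}(\pi\|\mu)$ from (2) cancels the terms $\tilde q\,(\rho-1)$ and gives (5). ∎

**Lemma 2 (data processing).** *Every Markov kernel $P$ satisfies $\mathsf{KL}(P\pi\|P\mu)\le\mathsf{KL}(\pi\|\mu)$.*

*Proof.* When $P\mu(y)>0$, the ratio $P\pi(y)/P\mu(y)$ is the mean of $f(x)$ under the weights $P(y|x)\mu(x)/P\mu(y)$. Apply Jensen's inequality to $u\mapsto u\log u$, multiply by $P\mu(y)$, and sum over $y$. ∎

### A.2 Proof of Theorem 1

**The bound (3).** Write $D(t)=\mathsf{KL}(\pi_t\|\mu_t)$. By (i) and (ii),

$$
|s_\theta(\cdot;\tau+r)-s(\cdot;\tau)|\le\epsilon\,s(\cdot;\tau+r)+Lr\,s(\cdot;\tau)\le\big(\epsilon(1+Lr)+Lr\big)\,s(\cdot;\tau).
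$$

Since $\epsilon\le1$, this gives

$$
|q_t-\tilde q_t|\le\alpha_t\,q_t,\qquad \alpha_t:=\epsilon+2Lr. \tag{6}
$$

By (iv), $|\log\rho|\le2B$. Bounding each term of (5) and using (v), we obtain, inside every cell,

$$
D'(t)+\mathsf{FI}_{\tilde Q_t}(\pi_t\|\mu_t)\le2B\alpha_t\sum_{x\ne y}\pi_t(x)\,q_t(x,y)\le BM\alpha_t. \tag{7}
$$

On $I_k$, the function $D$ is continuous and piecewise $C^1$, and $\alpha_t$ has mean $\epsilon+Lt^*/H$. Lemma 2 gives $D(a_k+1)\le D(a_k)$. Integrating (7) therefore yields

$$
\int_{I_k}\mathsf{FI}_{\tilde Q_t}(\pi_t\|\mu_t)\,\mathrm dt\le D(a_k)-D(a_{k+1})+BMt^*\Big(\epsilon+\frac{Lt^*}{H}\Big).
$$

Sum over $k$, use $D(a_K)\ge0$, and divide by $Kt^*$. This proves (3).

**Comparison of constants.** The bound (3) already gives (4) with the explicit choice $c=1/(2+B)$. It remains to check that it also gives (4) for the particular $c$ of [3]. There, $c\in(0,1)$ is introduced as a number, depending only on $B$, such that

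$$
\tilde{\mathcal H}(\nu,\lambda\varphi)\le\frac{\lambda^2}{c}\,\tilde{\mathcal H}(\nu,\varphi)
$$

for distributions $\nu$, functions with $\|\varphi\|_\infty\le B$, and $\lambda\in(0,1)$. Here

$$
\tilde{\mathcal H}(\nu,\varphi)=\sum_{x\ne y}\nu(x)\,\tilde q(x,y)\,\psi\big(\varphi(y)-\varphi(x)\big),\qquad \psi(z)=e^z-1-z .
$$

Let $c$ be any such number. Choose a state $x$ with positive exit rate, and set $\varphi=B$ at $x$ and $\varphi=-B$ elsewhere. Take $\lambda=c/2$ and let $\nu$ tend to the point mass at $x$. Since $w-1<\psi(-w)\le w$ for $w\ge0$, we get

$$
cB-1<\psi(-cB)\le\frac c4\,\psi(-2B)\le\frac{cB}{2}.
$$

Hence $B<2/c$, and (3) implies (4). ∎

**Additional note on the order of the arguments.** The statement of [3, Theorem 1] is (4), while the last display of its proof involves $\mathsf{FI}_{Q_t}(\mu_t\|\pi_t)$ and $\mathsf{KL}(\mu_0\|\pi_0)$. Our argument proves that version too. Exchanging the two chains in Lemma 1 gives the remainder $\sum_{x\ne y}\mu_t(x)(\tilde q_t-q_t)\log(1/\rho)$. This is again at most $BM\alpha_t$, and the rest of the proof is unchanged.

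### A.3 Removing the Ratio Bound for Small Errors

For small errors, a scalar inequality can take the place of (iv). It is an edgewise form of the absorption step in [3, 4, 9].

**Proposition 1.** *Assume (i), (ii) and (v), that $\pi_t$ and $\mu_t$ are positive, and that $\bar\alpha:=\epsilon+2Lt^*/H\le\frac12$. Then*

$$
\overline{\mathsf{FI}}\le\frac{2\,\mathsf{KL}(\pi_0\|\mu_0)}{Kt^*}+4M\bar\alpha\Big(\epsilon+\frac{Lt^*}{H}\Big).
$$

*In particular, the error is quadratic in $(\epsilon,1/H)$, and (4) holds with $c=1$.*

*Proof.* For $v>-1$ and $\rho>0$, two uses of $\log u\le u-1$ give

$$
(1+v)\log\rho=(1+v)\log\frac{\rho}{1+v}+(1+v)\log(1+v)\le\rho-1+v^2 .
$$

Equivalently, $v\log\rho\le(\rho-1-\log\rho)+v^2$.

By (6), $\frac12q\le\tilde q\le\frac32q$, so edges with $q=0$ contribute nothing. On the other edges, take $v=2(q-\tilde q)/\tilde q\ge-\frac23$ and multiply by $\tilde q/2$:

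$$
(q-\tilde q)\log\rho\le\frac{\tilde q}2(\rho-1-\log\rho)+\frac{2(q-\tilde q)^2}{\tilde q}
\le\frac{\tilde q}2(\rho-1-\log\rho)+4\alpha_t^2\,q .
$$

Substituting into (5) and using (v) gives

$$
D'(t)+\tfrac12\mathsf{FI}_{\tilde Q_t}(\pi_t\|\mu_t)\le2M\alpha_t^2\le2M\bar\alpha\,\alpha_t .
$$

Integrate and telescope as in Appendix A.2. ∎

## Appendix B: Discussions

**Limitations.** The results have the same scope as [3, Theorem 1]. They concern a fixed noise level, the frozen-rate model of the Euler method, and a time average of the Fisher information.

Our proof uses only that both processes share the likelihood kernel. To interpret $\pi_t$ as alternating between $\pi^X$ and $\pi^Z$, that kernel must also carry $\pi^X$ to $\pi^Z$. This is part of the setup of [3] and holds for an exact likelihood step. Neither analysis quantifies the bias of an unconverged Metropolis–Hastings run.
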